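\documentclass[10pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Dom}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\nl}{\underline{\nu}}
\newcommand{\nh}{\overline{\nu}}
\newcommand{\pl}{\underline{\varphi}}
\newcommand{\ph}{\overline{\varphi}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Teo}{Theorem}[section]
\newtheorem{Lem}[Teo]{Lemma}
\newtheorem{Prop}[Teo]{Proposition}
\newtheorem{Cor}[Teo]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[Teo]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\title{Optimal investment with stochastic endowments:\\ a turnpike theorem that is uniform in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

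\begin{document}
\maketitle
\hrule
\vspace{0.3cm}
{\small We study an investor with constant relative risk aversion who maximizes expected utility of terminal wealth, receives a lognormal endowment that cannot be fully hedged, and keeps her portfolio weights in a compact convex set. For continuous deterministic coefficients, we show that the value function is a classical solution of the Hamilton-Jacobi-Bellman equation and that the optimal feedback is locally Lipschitz in the state. Two-sided bounds on the risk aversion of the value function then confirm a conjecture of Belak, Chen, Mereu and Stelzer on the critical correlation. For constant coefficients, we determine this risk aversion at large wealth uniformly over all horizons, with the exact order of the error in each of five regimes. If the Merton portfolio is interior to the constraint set and differs from the portfolio that best tracks the endowment, the optimal strategy converges to it uniformly in the horizon if and only if the growth rate of the endowment does not exceed an explicit threshold.}
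\vspace{0.3cm}
\hrule
\vspace{0.5cm}

A member of a defined contribution pension plan invests her savings while new contributions keep arriving. These depend on her salary, and she cannot insure them in the financial market. Once her savings are large compared with her income, one expects her to act like the investor of Merton \cite{Merton}, who has no income at all. We ask how large the savings must be, and how the answer depends on the time left to retirement.

Belak, Chen, Mereu and Stelzer \cite{BCMS} analyze this problem for one stock, power utility, a compact interval of portfolio weights, and an endowment following a time-inhomogeneous geometric Brownian motion. They characterize the value function as the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. If the coefficients of the endowment are continuously differentiable, they show that it is a classical solution and identify the optimal strategy in feedback form. Their turnpike theorem states that, for a fixed horizon $\tau$, this strategy tends to the Merton ratio as the wealth-to-endowment ratio $z$ tends to infinity. No rate is given. They also conjecture that a critical correlation decides on which side of the Merton ratio the strategy lies.

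We first strengthen the finite horizon theory. Allowing several stocks, any compact convex constraint set and merely continuous coefficients, we prove that the value function is a classical solution up to the terminal time and that the optimal feedback is locally Lipschitz in the state (Theorems~\ref{thm:reg} and~\ref{thm:opt}). The relative risk aversion $a$ of the value function is nondecreasing in $z$ and, for $\tau>0$, strictly smaller than the investor's own risk aversion $R$. This proves the conjecture (Corollary~\ref{cor:conj}). We also obtain the optimal strategy up to an error $O(z^{-2})$.

Our main result, Theorem~\ref{thm:main}, assumes constant coefficients and treats all horizons at once. We exhibit an explicit function $\alpha$ and an explicit number $\eta$ such that, as $z\to\infty$,
\[
\sup_{\tau>0}\Bigl|a-\alpha\Bigl(\frac{\log z}{\tau}\Bigr)\Bigr|\quad\text{has the exact order}\quad
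\frac1z,\quad \frac{\log z}{z},\quad \frac1{z^{\eta}},\quad \frac1{\log z},\quad \frac1{\sqrt{\log z}}
\]
in the cases $\eta>1$, $\eta=1$, $0<\eta<1$, $\eta=0$ and $\eta<0$, respectively. If $\eta\ge0$, then $\alpha\equiv R$ and the turnpike theorem of \cite{BCMS} holds uniformly in the horizon. If $\eta<0$, the limits of large wealth and long horizon do not commute for $a$. A rich investor with a much longer horizon then has a risk aversion close to $\alpha(0)<R$.

The reduction by homogeneity, and the convergence to Merton's policy in an infinite horizon consumption problem, appear in Duffie, Fleming, Soner and Zariphopoulou \cite{DFSZ}. Our method is closest to the work on the Riccati transformation of Abe and Ishimura \cite{AI}, which turns the HJB equation into a quasilinear equation for $a$. Kilianov\'a and \v{S}ev\v{c}ovi\v{c} \cite{KS} apply it to constant contributions with weights in a simplex. They prove that the reduced Hamiltonian is $C^{1,1}$ and obtain classical solutions, bounds on the risk aversion and travelling waves. Macov\'a and \v{S}ev\v{c}ovi\v{c} \cite{MS} treat one stock with constant coefficients after dropping the upper bound on its weight. They introduce barriers of the form $Rz/(z+\varphi(\tau))$, which give the analogue of the conjectured inequality for that relaxed problem, and they expand the solution in the contribution rate. We use both the transformation and the form of these barriers. The additional ingredient is a convexity property of the reduced Hamiltonian under arbitrary convex constraints (Lemma~\ref{lem:Phi}). It makes the upper bound on the investor's effective human capital asymptotically exact, and it makes the equation for $a$ a viscous conservation law with a uniformly concave flux.

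The function $\alpha$ is the rarefaction wave of this conservation law. Convergence to such waves is a classical subject, see Il'in and Oleinik \cite{IO} and, on a half-line, Liu, Matsumura and Nishihara \cite{LMN}. Here the initial datum is constant and the wave is created by an unbounded drift, so we give a direct proof. Classical portfolio turnpike theorems \cite{BZ,GKRX} compare different utility functions in the absence of endowments. Also without endowments, Xia \cite{Xia} derives monotonicity properties of the risk tolerance by comparison arguments. Glide paths in the presence of contributions are studied numerically in \cite{BCSS} and through near-optimal formulas in \cite{CM}. We are not aware of an earlier version of the threshold or of the horizon-uniform rates.

Section~\ref{sec:model} sets up the market. Section~\ref{sec:problem} states the problem and studies the reduced Hamiltonian. Section~\ref{sec:hjb} solves the HJB equation, and Section~\ref{sec:opt} contains the results on the optimal strategy. An example is worked out in Section~\ref{sec:num}, and Section~\ref{sec:concl} closes the paper.

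\section{The model}\label{sec:model}

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions, and fix $T>0$. A savings account pays interest at rate $r$. The prices $S$ of $d$ stocks and the endowment rate $c$ follow
\[
\ud S_t=\operatorname{diag}(S_t)\bigl[(r\mathbf 1+\sigma\theta)\ud t+\sigma\ud W_t\bigr],\qquad
\ud c_t=c_t\bigl[\mu_C\ud t+\beta\cdot\ud W_t\bigr].
\]
The coefficients $r,\mu_C\in\R$, $\sigma\in\R^{d\times m}$ and $\theta,\beta\in\R^m$ are continuous deterministic functions on $[0,T]$, and $\theta$ lies in the range of $\sigma^\top$. We assume throughout that, at each time, $\beta$ and the $d$ rows of $\sigma$ are linearly independent. Thus the endowment cannot be fully hedged.

Let $K\subset\R^d$ be nonempty, compact and convex, and let $\Pi$ be the set of progressively measurable $K$-valued processes. Starting from $(A_t^\pi,c_t)=(x,y)\in\Dom:=(0,\infty)^2$, a strategy $\pi\in\Pi$ generates the wealth
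\begin{equation}\label{eq:wealth}
\ud A^\pi_s=\bigl[(r+\pi_s^\top\sigma\theta)A^\pi_s+c_s\bigr]\ud s+A^\pi_s\pi_s^\top\sigma\ud W_s,\qquad s\in[t,T].
\end{equation}
The investor has relative risk aversion $R>0$, and we put $\gamma:=1-R$. The Merton portfolio and the portfolio that best tracks the endowment are
\[
\pi_M:=\tfrac1R(\sigma\sigma^\top)^{-1}\sigma\theta,\qquad \pi_C:=(\sigma\sigma^\top)^{-1}\sigma\beta .
\]
Neither is required to belong to $K$. We write $\proj$ for the projection onto $K$ in the time-dependent norm $\pi\mapsto|\sigma^\top\pi|$. With $\beta^\perp:=\beta-\sigma^\top\pi_C$, set
\[
\nl:=\min_{t\in[0,T]}|\beta^\perp|^2>0,\qquad \nh:=\max_{t\in[0,T],\,\pi\in K}|\sigma^\top\pi-\beta|^2 .
\]
Since $\sigma\beta^\perp=0$, we have $\nl\le|\sigma^\top\pi-\beta|^2\le\nh$ for all $\pi\in K$.

\begin{oss}\label{rem:BCMS}
The model of \cite{BCMS} is the case $d=1$, $m=2$, $R\ne1$ and $K=[\underline\pi,\overline\pi]\ni\pi_M$. The stock has a constant drift $\mu$ and the constant volatility vector $(\sigma_S,0)$ with $\sigma_S>0$, the rate $r$ is constant, and $\beta=\sigma_C(t)(\rho,\sqrt{1-\rho^2})$ with $\sigma_C>0$ and $|\rho|<1$.
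\end{oss}

\section{The optimization problem: statement and properties}\label{sec:problem}

We take $U(x):=\int_1^x\xi^{-R}\ud\xi$. This is the logarithm if $R=1$ and differs from $x^\gamma/\gamma$ by a constant otherwise. The value function is
\[
\Val(t,x,y):=\sup_{\pi\in\Pi}\E\bigl[U(A_T^\pi)\bigr],\qquad (t,x,y)\in[0,T]\times\Dom .
\]

\subsection{A priori estimates}

\begin{Lem}[Moments]\label{lem:mom}
For every initial condition and every $\pi\in\Pi$, the process $A^\pi$ is continuous and strictly positive. For every $p\in\R$,
\[
\sup_{\pi\in\Pi}\E\Bigl[\sup_{s\in[t,T]}\bigl((A^\pi_s)^p+c_s^p\bigr)\Bigr]<\infty .
\]
\end{Lem}

\begin{proof}
We have $A_s^\pi=Z_s(x+\int_t^sc_u/Z_u\ud u)$, where $Z$ solves \eqref{eq:wealth} with $c\equiv0$ and $Z_t=1$. Both $Z$ and $c$ are exponentials of It\^o processes with uniformly bounded coefficients. By Doob's inequality, the suprema of $Z^{\pm1}$ and $c^{\pm1}$ have moments of all orders, bounded uniformly in $\pi$. The claim follows from $A^\pi\ge xZ$ and H\"older's inequality.
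\end{proof}

\subsection{The reduced Hamiltonian}

From now on we use the variables
\[
\tau:=T-t,\qquad z:=x/y,\qquad \zeta:=\log z .
\]
In functions of $\tau$, the market coefficients are evaluated at time $T-\tau$. Put $\lambda:=\theta-R\beta$ and $\kappa_0:=r-\mu_C+\theta\cdot\beta$. For $a\ge0$ define
\begin{gather*}
\ell(\tau,a,\pi):=\frac a2|\sigma^\top\pi-\beta|^2-\lambda\cdot(\sigma^\top\pi-\beta)-\kappa_0,\\
\Phi(\tau,a):=\min_{\pi\in K}\ell(\tau,a,\pi),\qquad \Psi:=a\Phi,\qquad f:=(1-a)\Phi=\Phi-\Psi .
\end{gather*}
Subscripts denote partial derivatives. The smoothness statements in the next lemma are as in \cite[Theorem 4.1]{KS}. What drives our analysis is the convexity of $\Psi$.

\begin{Lem}[Structure of the Hamiltonian]\label{lem:Phi}
\begin{enumerate}[(i)]
\item For $a>0$, the unique minimizer of $\ell(\tau,a,\cdot)$ on $K$ is
\begin{equation}\label{eq:P}
P(\tau,a)=\proj\bigl(\pi_M+(R/a-1)(\pi_M-\pi_C)\bigr).
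\end{equation}
It is continuous, and locally Lipschitz in $a>0$ uniformly in $\tau$. For fixed $\tau$, it extends continuously to $a=0$, and $P(\tau,0)$ maximizes $\pi\mapsto\lambda\cdot\sigma^\top\pi$ on $K$.
\item We have $\Phi_a=\frac12|\sigma^\top P-\beta|^2$. For every $\tau$ and almost every $a>0$,
\begin{equation}\label{eq:struct}
\frac{\nl}2\le\Phi_a\le\frac{\nh}2,\qquad -\frac{\nh}{a}\le\Phi_{aa}\le0,\qquad \nl\le\Psi_{aa}\le\nh,\qquad f_{aa}\le-\nl .
\end{equation}
\end{enumerate}
\end{Lem}

\begin{proof}
Completing the square gives \eqref{eq:P}. The continuity properties for $a>0$ follow from uniqueness of the minimizer and the fact that projections are nonexpansive. Among the maximizers of $\lambda\cdot\sigma^\top\pi$ on $K$, let $\pi^0$ be the unique one with least $|\sigma^\top\pi-\beta|$. The inequality $\ell(\tau,a,P)\le\ell(\tau,a,\pi^0)$ implies $|\sigma^\top P-\beta|\le|\sigma^\top\pi^0-\beta|$ and $\lambda\cdot\sigma^\top P\to\lambda\cdot\sigma^\top\pi^0$ as $a\downarrow0$. Hence $P\to\pi^0$.

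As a minimum of affine functions, $\Phi$ is concave in $a$, and the envelope theorem gives the formula for $\Phi_a$. Substituting $h=a(\pi-\pi_C)$, we find
\[
\Psi(\tau,a)=\min_{h\in a(K-\pi_C)}\Bigl\{\tfrac12|\sigma^\top h|^2-\lambda\cdot\sigma^\top h\Bigr\}+\tfrac12a^2|\beta^\perp|^2+a(\lambda\cdot\beta^\perp-\kappa_0).
\]
The set $\{(a,h):a\ge0,\ h\in a(K-\pi_C)\}$ is convex, so the minimum on the right is convex in $a$. Therefore $\Psi_{aa}\ge\nl$. The remaining inequalities follow from $\Psi_{aa}=2\Phi_a+a\Phi_{aa}$ and $f_{aa}=\Phi_{aa}-\Psi_{aa}$.
\end{proof}

Two quantities attached to the constrained Merton portfolio $P(\tau,R)=\proj\pi_M$ will recur:
\[
\kappa:=-\Psi_a(\tau,R),\qquad \nu_M:=2\Phi_a(\tau,R)=|\sigma^\top\proj\pi_M-\beta|^2 .
\]
If $\pi_M\in K$, then $\sigma^\top\pi_M-\beta=\lambda/R$, and so
\begin{equation}\label{eq:kappa}
\kappa=r-\mu_C+\theta\cdot\beta,\qquad \nu_M=|\theta/R-\beta|^2 .
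\end{equation}
Finally, let $\pl$ and $\ph$ solve
\begin{equation}\label{eq:ode}
\ph_\tau=1-\kappa\ph,\qquad \pl_\tau=1-\bigl(\kappa+(1+R)\nh\bigr)\pl,\qquad \ph(0)=\pl(0)=0 .
\end{equation}
Both are strictly positive for $\tau>0$.

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:hjb}

The HJB equation reads
\begin{equation}\label{eq:HJB}
\Val_t+\sup_{\pi\in K}\LL^\pi\Val=0,\qquad \Val(T,x,y)=U(x),
\end{equation}
where
\[
\LL^\pi\Val:=\bigl[(r+\pi^\top\sigma\theta)x+y\bigr]\Val_x+\mu_Cy\Val_y+\tfrac12|\sigma^\top\pi|^2x^2\Val_{xx}+\pi^\top\sigma\beta\,xy\Val_{xy}+\tfrac12|\beta|^2y^2\Val_{yy}.
\]
Formally, the Riccati transformation $a=-x\Val_{xx}/\Val_x$ leads to
\begin{equation}\label{eq:a}
a_\tau=J_\zeta,\qquad J:=\bigl[\Phi(\tau,a)\bigr]_\zeta+f(\tau,a)+e^{-\zeta}a,\qquad a(0,\cdot)=R .
\end{equation}
We solve \eqref{eq:a} first and recover $\Val$ afterwards.

It is convenient to write $a=Rz/(z+H)$. The function $H(\tau,\zeta)$ is the investor's effective human capital per unit of endowment. Put $G:=H-H_\zeta$ and $j:=Rz/(z+H)^2$. For smooth $H$,
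\[
a_\tau=-jH_\tau,\quad a_\zeta=jG,\quad a_{\zeta\zeta}=j\Bigl(G_\zeta-G+\frac{2G^2}{z+H}\Bigr),\quad (e^{-\zeta}a)_\zeta=-j(1+e^{-\zeta}H_\zeta).
\]
Also $a_\zeta^2=jaG^2/(z+H)$. Hence, for smooth $\Phi$, equation \eqref{eq:a} is equivalent to
\begin{equation}\label{eq:H}
H_\tau=\Phi_a(H_{\zeta\zeta}-H_\zeta)+1+e^{-\zeta}H_\zeta+\Psi_a(H-H_\zeta)-\Psi_{aa}\frac{(H-H_\zeta)^2}{z+H},\qquad H(0,\cdot)=0,
\end{equation}
where the derivatives of $\Phi$ and $\Psi$ are evaluated at $(\tau,Rz/(z+H))$.

\subsection{A family of approximating problems}

Extend $\Phi$ to $\tau\in\R$, constant in $\tau$ on each side of $[0,T]$. With a standard sequence of mollifiers $\varrho_n$, set
\[
\Phi^n(\tau,a):=\iint e^{-\xi}\,\Phi(\tau-\tau',ae^\xi)\,\varrho_n(\tau')\varrho_n(\xi)\ud\tau'\ud\xi .
\]
Define $\Psi^n,f^n,\kappa^n,\pl^n,\ph^n$ from $\Phi^n$ as before. The function $\Phi^n$ is smooth for $a>0$. Since $\Phi_a^n$ and $\Psi^n_{aa}$ are averages of $\Phi_a$ and $\Psi_{aa}$, and $\Phi^n$ is concave in $a$, all of \eqref{eq:struct} remains valid with the same constants. Moreover, $\Phi^n\to\Phi$ and $\Phi^n_a\to\Phi_a$ locally uniformly on $[0,T]\times(0,\infty)$. In particular, $\pl^n\to\pl$ and $\ph^n\to\ph$ uniformly.

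Let $Q_n:=[0,T]\times[-n,n]$. We use the following special case of \cite[Theorem V.7.4]{LSU}. Let $b>0$ and $b_0,b_1,b_2$ be smooth functions of $(\tau,\zeta,H)\in Q_n\times\R$ such that $b=1$ and $b_i=0$ for large $|H|$. Then
\begin{equation}\label{eq:LSU}
H_\tau=bH_{\zeta\zeta}+b_0+b_1H_\zeta+b_2H_\zeta^2,\qquad H_\zeta(\tau,\pm n)=0,\qquad H(0,\cdot)=0
\end{equation}
has a solution in $C^{1,2}(Q_n)$. It is smooth in the interior by linear theory. Sub- and supersolutions in $C^{1,2}(Q_n)$ can be compared, because their difference satisfies a linear parabolic inequality with bounded coefficients.

\begin{Prop}[Uniform estimates]\label{prop:approx}
Equation \eqref{eq:H} with $\Phi^n$ in place of $\Phi$ has a solution $H^n\in C^{1,2}(Q_n)$ with $H^n_\zeta(\tau,\pm n)=0$. Together with $a^n:=Rz/(z+H^n)$, it has the following properties.
\begin{enumerate}[(i)]
\item $\max\{\pl^n,\ph^n-C/z\}\le H^n\le\ph^n$, with $C$ independent of $n$.
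\item $a^n_\zeta\ge0$. For each compact interval $I$ there is $C_I$ with $a_\zeta^n\le C_I$ on $[0,T]\times I$ for all large $n$.
\item If the coefficients are constant, $a^n$ is nonincreasing in $\tau$.
\end{enumerate}
\end{Prop}

\begin{proof}
We drop the superscript $n$. The letter $C$ denotes constants independent of $n$.

Step 1: Existence and first bounds. Modify the coefficients of \eqref{eq:H} outside the range $-e^{-n}/2\le H\le\max\ph+1$ so that the equation takes the form \eqref{eq:LSU}. For a function $H$ with values in $[0,\max\ph]$ that does not depend on $\zeta$, the right-hand side of \eqref{eq:H} equals
\[
1-\bigl[-\Psi_a+(1-a/R)\Psi_{aa}\bigr]H .
\]
Since $0<a\le R$ and $0\le\Psi_{aa}\le\nh$, we have $\kappa\le-\Psi_a\le\kappa+R\nh$. The bracket therefore lies between $\kappa$ and $\kappa+(1+R)\nh$. Thus $\pl$ is a subsolution and $\ph$ is a supersolution. It follows that $\pl\le H\le\ph$, and $H$ solves the unmodified equation. For constant coefficients, comparing $H(\cdot+h,\cdot)$ with $H$ and using $H(h,\cdot)\ge0$ gives (iii).

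Step 2: The bound for large $z$. The function $D:=\ph-H$ satisfies $0\le D\le C$, so we only need to consider $\zeta\in[0,n]$. By \eqref{eq:H},
\[
D_\tau=\Phi_a(D_{\zeta\zeta}-D_\zeta)+(e^{-\zeta}-\Psi_a)D_\zeta-\kappa D-(\kappa+\Psi_a)H+\Psi_{aa}\frac{(H+D_\zeta)^2}{z+H}.
\]
Here $|\kappa+\Psi_a|\le\nh(R-a)\le Ce^{-\zeta}$, and hence
\[
D_\tau\le\Phi_aD_{\zeta\zeta}+C(D+|D_\zeta|)+Ce^{-\zeta}(1+D_\zeta^2).
\]
Let $B:=Me^{N\tau}(e^{-\zeta}+e^{\zeta-2n})$, where $M\ge1$ is a strict upper bound for $D$, independent of $n$. Then $D<B$ for $\tau=0$ and for $\zeta=0$. At a first point where $D=B$, we have $D_\tau\ge NB$, $D_\zeta=B_\zeta$ and $D_{\zeta\zeta}\le B_{\zeta\zeta}=B$. This is also true if $\zeta=n$, since $D_\zeta=B_\zeta=0$ there. Moreover, $|B_\zeta|\le B=D\le M$ and $e^{-\zeta}\le B$. Thus $NB\le CB$ with $C$ independent of $N$, which is impossible for large $N$. So $D\le B\le2Me^{NT}/z$, and (i) follows.

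Step 3: Monotonicity in $\zeta$. Differentiating \eqref{eq:a} shows that $p:=a_\zeta$ solves
\[
p_\tau=\Phi_ap_{\zeta\zeta}+b_3p_\zeta+b_4p+e^{-\zeta}a
\]
in the interior of $Q_n$, with bounded $b_3,b_4$. We have $p=0$ for $\tau=0$ and $p=jH\ge0$ for $\zeta=\pm n$. The maximum principle yields $p\ge0$.

Step 4: The gradient bound. We use Kruzhkov's doubling of the space variable \cite{Kru}. Fix $\zeta_0\in I$. Within distance $2$ of $I$, the function $a$ is bounded away from zero by (i). So \eqref{eq:struct} and \eqref{eq:a} give $|a_\tau-\Phi_aa_{\zeta\zeta}|\le C(1+a_\zeta^2)$ there. For $N\ge1$, let
\[
\psi(h):=N^{-1}\log(1+Ne^{NR}h),\qquad 0\le h\le h_0:=(1-e^{-NR})/N .
\]
Then $\psi(h_0)=R$, $1\le\psi'\le e^{NR}$ and $\psi''=-N(\psi')^2$. Consider
\[
\Gamma(\tau,\zeta,\xi):=a(\tau,\zeta)-a(\tau,\xi)-\psi(\zeta-\xi)-R(\xi-\zeta_0)^2
\]
for $|\xi-\zeta_0|\le1$ and $0\le\zeta-\xi\le h_0$. We have $\Gamma\le0$ for $\tau=0$ and on the spatial boundary. At a positive maximum,
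\[
a_\zeta(\tau,\zeta)=\psi',\quad |a_\zeta(\tau,\xi)|\le\psi'+2R,\quad a_{\zeta\zeta}(\tau,\zeta)\le\psi'',\quad -a_{\zeta\zeta}(\tau,\xi)\le\psi''+2R .
\]
Consequently $0\le\Gamma_\tau\le(C-\nl N)(\psi')^2$, with $C$ independent of $N$. This is impossible for large $N$, so $\Gamma\le0$. Taking $\xi=\zeta_0$ and $\zeta\downarrow\zeta_0$ gives $a_\zeta(\tau,\zeta_0)\le e^{NR}$.
\end{proof}

\begin{Prop}[The limit equation]\label{prop:limit}
Problem \eqref{eq:a} has a continuous distributional solution $a:[0,T]\times\R\to(0,R]$. It is nondecreasing in $\zeta$, and locally Lipschitz in $\zeta$ uniformly in $\tau$. For some constant $C$, the function $H:=z(R/a-1)$ satisfies
\begin{equation}\label{eq:bounds}
\max\{\pl(\tau),\ \ph(\tau)-C/z\}\le H(\tau,\zeta)\le\ph(\tau).
\end{equation}
If the coefficients are constant, then $a$ is nonincreasing in $\tau$, and $w:=\Phi(a)\in C^{1,2}((0,T)\times\R)$ solves
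\begin{equation}\label{eq:w}
w_\tau=\Phi'(a)w_{\zeta\zeta}+\bigl(f'(a)+e^{-\zeta}\bigr)w_\zeta-e^{-\zeta}a\Phi'(a).
\end{equation}
\end{Prop}

\begin{proof}
By Proposition~\ref{prop:approx}, the fluxes $J^n$ are locally bounded, uniformly in $n$. Integrating $a^n_\tau=J^n_\zeta$ over a space interval of length $h\le1$ gives, locally in $\zeta$,
\[
|a^n(\tau,\zeta)-a^n(\tau',\zeta)|\le Ch+C|\tau-\tau'|/h .
\]
Thus the $a^n$ are locally $\frac12$-H\"older in $\tau$, uniformly in $n$. A subsequence converges locally uniformly, and the equation, the bounds and the monotonicity properties pass to the limit.

For constant coefficients, $\Phi^n(a^n)$ solves the analogue of \eqref{eq:w}. Viewed as a linear equation, it is uniformly parabolic, and its coefficients and source term are locally H\"older continuous, uniformly in $n$. The interior Schauder estimates give the last claim.
\end{proof}

\subsection{Regularity of the value function}

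\begin{Teo}[Regularity]\label{thm:reg}
The value function belongs to $C^{1,2}([0,T]\times\Dom)$ and is a classical solution of \eqref{eq:HJB}. We have $\Val_x>0$ and
\[
-\frac{x\Val_{xx}(t,x,y)}{\Val_x(t,x,y)}=a\bigl(T-t,\log(x/y)\bigr)
\]
for any function $a$ as in Proposition~\ref{prop:limit}. In particular, that function is unique.
\end{Teo}

\begin{proof}
Step 1: Construction of a candidate. Let $k:=\mu_C-\frac R2|\beta|^2$. Since $a_\tau=J_\zeta$ and $J$ is locally bounded, there is a locally Lipschitz function $L$ on $[0,T]\times\R$ with
\[
L_\zeta=a,\qquad L_\tau=J-\gamma k,\qquad L(0,\zeta)=R\zeta .
\]
Regard $g:=e^{-L}$ and $F:=g\,(1-z\Phi(\tau,a))$ as functions of $(\tau,z)$. Then $g_z=-ag/z$. Almost everywhere, $F_z=-gJ$ and hence $g_\tau=\gamma kg+F_z$. Define
\[
u(\tau,z):=u_1(\tau)+\int_1^zg(\tau,z')\ud z',\qquad\text{where}\quad u_1'=k(1+\gamma u_1)+F(\tau,1),\quad u_1(0)=0 .
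\]
Then $u(0,\cdot)=U$ and $u_\tau=k(1+\gamma u)+F$ almost everywhere. As $F$, $g$ and $g_z$ are continuous, $u\in C^{1,2}([0,T]\times(0,\infty))$ and this identity holds everywhere.

Set $\mathcal W(t,x,y):=y^\gamma u(T-t,x/y)+U(y)$. Then $\mathcal W(T,x,y)=U(x)$, $\mathcal W_x>0$ and $-x\mathcal W_{xx}/\mathcal W_x=a$. Differentiation gives
\[
y^{-\gamma}\LL^\pi\mathcal W=k(1+\gamma u)+u_z+\bigl[\kappa_0+\lambda\cdot(\sigma^\top\pi-\beta)\bigr]zu_z+\tfrac12|\sigma^\top\pi-\beta|^2z^2u_{zz},
\]
and therefore
\begin{equation}\label{eq:gap}
\mathcal W_t+\LL^\pi\mathcal W=-x\mathcal W_x\bigl[\ell(\tau,a,\pi)-\Phi(\tau,a)\bigr].
\end{equation}
So $\mathcal W$ solves \eqref{eq:HJB}, and the unique maximizer is
\[
\hat\pi(t,x,y):=P\bigl(T-t,\,a(T-t,\log(x/y))\bigr).
\]

Step 2: The closed-loop equation. By Lemma~\ref{lem:Phi} and Proposition~\ref{prop:limit}, $\hat\pi$ is continuous, and locally Lipschitz in $(x,y)\in\Dom$ uniformly in $t$. Hence \eqref{eq:wealth} with $\pi_s=\hat\pi(s,A_s,c_s)$ has a unique strong solution up to the time at which it leaves every compact subset of $\Dom$. Up to that time it is the wealth process of a $K$-valued strategy. By Lemma~\ref{lem:mom}, the solution therefore exists on all of $[t,T]$.

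Step 3: Verification. From $0<a\le R$ we get $g\le C(1+z^{-R})$. Thus $\mathcal W$, $x\mathcal W_x$ and $y\mathcal W_y$ are bounded by polynomials in $x^{\pm1}$ and $y^{\pm1}$. By Lemma~\ref{lem:mom}, the stochastic integral in It\^o's formula for $\mathcal W(s,A_s^\pi,c_s)$ is a martingale. For every $\pi\in\Pi$, we obtain
\begin{equation}\label{eq:verif}
\E[U(A_T^\pi)]=\mathcal W(t,x,y)+\E\int_t^T\bigl(\mathcal W_t+\LL^{\pi_s}\mathcal W\bigr)(s,A^\pi_s,c_s)\ud s .
\end{equation}
The integrand is nonpositive by \eqref{eq:gap}, and it vanishes for the strategy of Step~2. Hence $\mathcal W=\Val$.
\end{proof}

\section{The optimal strategy and its asymptotic behavior}\label{sec:opt}

\subsection{Characterization and shape of the optimal strategy}

\begin{Teo}[Optimal feedback]\label{thm:opt}
The feedback function
\begin{equation}\label{eq:pi}
\hat\pi(t,x,y)=\proj\Bigl(\pi_M+\frac{H(T-t,\log z)}{z}(\pi_M-\pi_C)\Bigr),\qquad z=x/y,
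\end{equation}
is locally Lipschitz in $(x,y)$, uniformly in $t$. Its closed-loop equation has a unique strong solution, and the resulting strategy is the unique optimal one up to $\ud s\otimes\mathbb P$-null sets. Moreover, there is a constant $C$ such that on $[0,T]\times\Dom$
\[
\Bigl|\hat\pi(t,x,y)-\proj\Bigl(\pi_M+\frac{\ph(T-t)}{z}(\pi_M-\pi_C)\Bigr)\Bigr|\le\frac C{z^2}.
\]
\end{Teo}

\begin{proof}
Formula \eqref{eq:pi} is \eqref{eq:P} with $R/a-1=H/z$. The Lipschitz property, strong solvability and optimality were shown in the proof of Theorem~\ref{thm:reg}. By \eqref{eq:gap} and \eqref{eq:verif}, any optimal $\pi$ satisfies $\pi_s=\hat\pi(s,A_s^\pi,c_s)$ almost everywhere, so its wealth solves the closed-loop equation. The estimate follows from \eqref{eq:bounds}.
\end{proof}

The first part of the next result contains the conjecture stated after \cite[Proposition 5.1]{BCMS}.

\begin{Cor}[Critical correlation and glide paths]\label{cor:conj}
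In the model of Remark~\ref{rem:BCMS}, assume $\underline\pi<\pi_M<\overline\pi$ and put $\rho^*(t):=(\mu-r)/(R\sigma_S\sigma_C(t))$.
\begin{enumerate}[(i)]
\item For all $t<T$ and $(x,y)\in\Dom$, we have $\sgn(\hat\pi(t,x,y)-\pi_M)=\sgn(\rho^*(t)-\rho)$.
\item The distance $|\hat\pi-\pi_M|$ is nonincreasing in $z$.
\item If $\mu_C$ and $\sigma_C$ are constant, then $t\mapsto\hat\pi(t,x,y)$ is nonincreasing for $\rho<\rho^*$ and nondecreasing for $\rho>\rho^*$.
\end{enumerate}
\end{Cor}

\begin{proof}
Here $\pi_M-\pi_C=\sigma_C(t)(\rho^*(t)-\rho)/\sigma_S$, and $\proj$ is truncation to $[\underline\pi,\overline\pi]$. By Proposition~\ref{prop:limit}, the factor $H/z=R/a-1$ in \eqref{eq:pi} is strictly positive for $t<T$ and nonincreasing in $z$. For constant coefficients, it is also nonincreasing in $t$.
\end{proof}

\subsection{Asymptotic behavior, uniformly in the horizon}

For the rest of the paper, all coefficients are constant. By the uniqueness in Theorem~\ref{thm:reg}, the functions $a$ for different values of $T$ agree where both are defined. They form a single function on $[0,\infty)\times\R$, and we write $\hat\pi(\tau,z)=P(a(\tau,\log z))$. Define
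\begin{equation}\label{eq:alpha}
\alpha(v):=\operatorname*{arg\,max}_{b\in[0,R]}\{f(b)+vb\}\quad(v\ge0),\qquad
\eta:=\frac{f'(R)}{\Phi'(R)}=1+\frac{2\kappa}{\nu_M},
\end{equation}
and let $v_0:=\max\{0,-f'(R)\}$. Thus $v_0>0$ if and only if $\eta<0$.

By Lemma~\ref{lem:Phi}, $f$ belongs to $C^1([0,R])$ and is uniformly concave. Hence $\alpha$ is well defined, nondecreasing and Lipschitz with constant $1/\nl$, and $\alpha(v)=R$ if and only if $v\ge v_0$. The first-order condition also gives, for $b\in[0,R]$,
\begin{equation}\label{eq:foc}
\begin{aligned}
f'(b)+v&\ge\nl\,(\alpha(v)-b)&&\text{if }b<\alpha(v),\\
f'(b)+v&\le-\nl\,(b-\alpha(v))&&\text{if }b>\alpha(v).
\end{aligned}
\end{equation}
We write $\sim$ if the ratio of two functions tends to one, and $\asymp$ if it eventually stays between two positive constants.

\begin{Teo}[Uniform turnpike theorem]\label{thm:main}
Assume that the coefficients are constant, and let
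\[
\Delta(z):=\sup_{\tau>0}\Bigl|a(\tau,\log z)-\alpha\Bigl(\frac{\log z}\tau\Bigr)\Bigr|,\qquad z>1 .
\]
As $z\to\infty$,
\begin{align*}
\Delta(z)&\sim\frac{R}{\kappa z}&&\text{if }\eta>1,\\
\Delta(z)&\sim\frac{2R}{\nu_M}\,\frac{\log z}{z}&&\text{if }\eta=1,\\
\Delta(z)&\sim C_0\,z^{-\eta}\quad\text{for some }C_0\in(0,\infty)&&\text{if }0<\eta<1,\\
\Delta(z)&\asymp(\log z)^{-1}&&\text{if }\eta=0,\\
\Delta(z)&\asymp(\log z)^{-1/2}&&\text{if }\eta<0 .
\end{align*}
\end{Teo}

The proof rests on a pair of bounds that hold on either side of each ray $\zeta=v\tau$.

\begin{Lem}[Bounds along rays]\label{lem:rays}
There is a constant $C_1$ such that, for all $v\ge0$,
\begin{align}
a(\tau,\zeta)&\ge\alpha(v)-\frac{C_1}{\zeta-v\tau}&&\text{if }\tau\ge0\text{ and }\zeta>v\tau,\label{eq:lower}\\
a(\tau,\zeta)&\le\alpha(v)+\frac{C_1}{v\tau-\zeta}&&\text{if }\tau\ge1\text{ and }\zeta<v\tau.\label{eq:upper}
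\end{align}
\end{Lem}

\begin{proof}
Write $\alpha=\alpha(v)$ and $w=\Phi(a)$. Since $\Phi'\ge\nl/2$, it suffices to prove the corresponding bounds for $w-\Phi(\alpha)$. Fix $T>1$. The constant $M$ below will not depend on $T$ or $v$.

Step 1: The lower bound. Let $\xi:=\zeta-v\tau$, and suppose that $\Phi(\alpha)-M/\xi-w$ is positive somewhere on $\{0\le\tau\le T,\ \xi>0\}$. This function is negative for $\tau=0$ and tends to $-\infty$ as $\xi\downarrow0$. By \eqref{eq:bounds}, its upper limit as $\xi\to\infty$ is nonpositive, uniformly in $\tau\le T$. It therefore has a positive maximum at a point with $\tau>0$. There,
\[
w_\zeta=\frac M{\xi^2},\qquad w_{\zeta\zeta}\ge-\frac{2M}{\xi^3},\qquad w_\tau+vw_\zeta\le0,\qquad \alpha-a\ge\frac{2M}{\nh\xi}.
\]
Using \eqref{eq:w}, \eqref{eq:foc} and $e^{-\zeta}\le e^{-\xi}\le2\xi^{-3}$, we obtain
\[
0\ge w_\tau+vw_\zeta\ge\frac1{\xi^3}\Bigl(-\nh M+\frac{2\nl M^2}{\nh}-\nh R\Bigr).
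\]
This is false for large $M$, which proves \eqref{eq:lower}.

Step 2: The upper bound. If $v\ge v_0$, then $\alpha=R$ and there is nothing to prove. Let $v<v_0$ and $\xi:=v\tau-\zeta$, and consider $w-\Phi(\alpha)-M/\xi$ on $\{1\le\tau\le T,\ \xi>0\}$. For $\tau\ge1$, monotonicity in $\tau$ and \eqref{eq:bounds} give
\[
w-\Phi(\alpha)\le\frac{\nh}2\,a(1,\zeta)\le\frac{\nh R}{2\pl(1)}\,e^\zeta .
\]
At $\tau=1$ we have $e^\zeta\le e^{v_0}/\xi$, so our function is nonpositive there for large $M$. Its upper limits as $\xi\downarrow0$ and $\xi\to\infty$ are nonpositive as well. If it is positive somewhere, it has a positive maximum at a point with $\tau>1$. There,
\[
w_\zeta=\frac M{\xi^2},\qquad w_{\zeta\zeta}\le\frac{2M}{\xi^3},\qquad w_\tau+vw_\zeta\ge0,\qquad a-\alpha\ge\frac{2M}{\nh\xi}.
\]
In particular $M/\xi\le\nh a/2$, and so $w_\zeta\le\nh^2Ra/(4M)\le a\Phi'(a)$ for large $M$. The terms of \eqref{eq:w} containing $e^{-\zeta}$ thus have a nonpositive sum. By \eqref{eq:foc},
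\[
0\le w_\tau+vw_\zeta\le\frac1{\xi^3}\Bigl(\nh M-\frac{2\nl M^2}{\nh}\Bigr),
\]
which is again false for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $a$ is nonincreasing in $\tau$, the limit $a_\infty(\zeta):=\lim_{\tau\to\infty}a(\tau,\zeta)$ exists. It is nondecreasing in $\zeta$, and $a_\infty<R$ by \eqref{eq:bounds}.

Step 1: An ordinary differential equation for $\eta\ge0$. In this case $\alpha\equiv R$ and $\Delta=R-a_\infty$. Taking $v=0$ in \eqref{eq:lower} gives $\Delta\le C_1/\zeta$.

By dominated convergence, the translates $a(\cdot+n,\cdot)$ converge to $a_\infty$ in the weak formulation of \eqref{eq:a}. Hence, for some constant $\Lambda$,
\[
\bigl[\Phi(a_\infty)\bigr]'+f(a_\infty)+e^{-\zeta}a_\infty=\Lambda
\]
in the sense of distributions. The monotone function $\Phi(a_\infty)$ thus has a locally bounded derivative. It is therefore continuous, and then $C^1$ by the equation. Its derivative tends to $\Lambda-f(R)$ as $\zeta\to\infty$, so boundedness forces $\Lambda=f(R)$.

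Let $\omega:=\Phi(R)-\Phi(a_\infty)>0$. Since $\Phi'$ and $f'$ are Lipschitz near $R$, we have $\omega=\frac12\nu_M\Delta+O(\Delta^2)$ and $f(R)-f(a_\infty)=\eta\omega+O(\omega^2)$. Consequently,
\begin{equation}\label{eq:omega}
\omega'=-(\eta+\varepsilon)\omega+a_\infty e^{-\zeta},\qquad \varepsilon(\zeta)=O(\omega(\zeta))\quad\text{as }\zeta\to\infty .
\end{equation}

Step 2: The rates for $\eta\ge0$. If $\eta=0$, then $\omega'\ge-C\omega^2$ for large $\zeta$. So $(1/\omega)'\le C$, and together with $\Delta\le C_1/\zeta$ this gives $\Delta\asymp1/\zeta$.

If $\eta>0$, then $\omega'\le-\eta\omega/2+Re^{-\zeta}$ for large $\zeta$. Thus $\omega$ decays exponentially and $\varepsilon$ is integrable at infinity. With $I(\zeta):=\exp(-\int_\zeta^\infty\varepsilon)$, which tends to one, \eqref{eq:omega} becomes
\[
(Ie^{\eta\zeta}\omega)'=Ia_\infty e^{(\eta-1)\zeta}\sim Re^{(\eta-1)\zeta}.
\]
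Integration gives $\omega\sim Re^{-\zeta}/(\eta-1)$ for $\eta>1$ and $\omega\sim R\zeta e^{-\zeta}$ for $\eta=1$. For $0<\eta<1$, the positive function $Ie^{\eta\zeta}\omega$ increases to a finite limit. As $\Delta\sim2\omega/\nu_M$ and $\nu_M(\eta-1)=2\kappa$, the first three claims follow.

Step 3: The upper estimate for $\eta<0$. Now $v_0=-f'(R)>0$. Let $\zeta\ge\max\{1,2v_0\}$. If $\tau\le\zeta/(2v_0)$, then $\alpha(\zeta/\tau)=R$, and \eqref{eq:lower} with $v=v_0$ gives $0\le R-a\le2C_1/\zeta$. If $\tau>\zeta/(2v_0)$, then $\tau\ge1$. We apply \eqref{eq:lower} with $v=(\zeta-\sqrt\zeta)/\tau$ and \eqref{eq:upper} with $v=(\zeta+\sqrt\zeta)/\tau$ to get
\[
|a(\tau,\zeta)-\alpha(\zeta/\tau)|\le\frac{C_1}{\sqrt\zeta}+\frac{\sqrt\zeta}{\nl\tau}\le\frac{C_1+2v_0/\nl}{\sqrt\zeta}.
\]

Step 4: The lower estimate for $\eta<0$. Since $\alpha(v_0)=R$, it suffices to find $c_1>0$ such that $R-a(\tau_1,v_0\tau_1)\ge c_1/\sqrt{\tau_1}$ for all large $\tau_1$. For small $h>0$, we have $h=f'(\alpha(v_0-h))-f'(R)$. As $f'$ is Lipschitz near $R$, there is $c_0>0$ with $R-\alpha(v_0-h)\ge c_0h$ for such $h$. Fix $N$ so large that $c_0N/2-2C_1/N\ge1$, and introduce the coordinates
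\[
\tau=\tau_1s,\qquad \zeta=v_0\tau+\sqrt{\tau_1}\,\xi,\qquad (s,\xi)\in[\tfrac12,1]\times[-N,N].
\]
Let $\tau_1$ be large. On the side $\xi=-N$, the bound \eqref{eq:upper} with $v=v_0-N\sqrt{\tau_1}/(2\tau)$ gives $R-a\ge1/\sqrt{\tau_1}$. On the whole rectangle, \eqref{eq:lower} with $v=v_0-2N\sqrt{\tau_1}/\tau$ gives $R-a\le C/\sqrt{\tau_1}$, and hence $|f'(a)+v_0|\le C/\sqrt{\tau_1}$.

By \eqref{eq:w}, the nonnegative function $Y(s,\xi):=\sqrt{\tau_1}\,(\Phi(R)-w)$ satisfies
\[
Y_s\ge\Phi'(a)Y_{\xi\xi}+BY_\xi,\qquad Y(s,-N)\ge\nl/2,
\]
where $B:=\sqrt{\tau_1}\,(f'(a)+v_0+e^{-\zeta})$. We have $|B|\le C_2$ with $C_2$ independent of $\tau_1$. Let $\chi:=4N(s-\frac12)-(\xi+N)$, and choose $p>0$ with $\nl p/2\ge4N+C_2$. On the triangular part of the rectangle where $\chi\ge0$, we have $\chi\le2N$. There the function
\[
\underline Y:=\frac{\nl}2\,e^{-2pN}\bigl(e^{p\chi}-1\bigr)
\]
satisfies $\underline Y_s\le\Phi'(a)\underline Y_{\xi\xi}+B\underline Y_\xi$. Also $\underline Y\le Y$ on the sides $\xi=-N$ and $\chi=0$, which form the parabolic boundary of the triangle. The maximum principle yields $Y(1,0)\ge\underline Y(1,0)>0$. This bound does not depend on $\tau_1$, and $\Phi(R)-w\le\frac12\nh(R-a)$, so the proof is complete.
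\end{proof}

\begin{Cor}[When the Merton portfolio is a uniform turnpike]\label{cor:main}
Assume that the coefficients are constant. Then
\begin{equation}\label{eq:unif}
\lim_{z\to\infty}\ \sup_{\tau>0}\Bigl|\hat\pi(\tau,z)-P\Bigl(\alpha\Bigl(\frac{\log z}\tau\Bigr)\Bigr)\Bigr|=0 .
\end{equation}
If moreover $\pi_M$ is an interior point of $K$ and $\pi_M\ne\pi_C$, the following statements hold.
\begin{enumerate}[(i)]
\item We have $\sup_{\tau>0}|\hat\pi(\tau,z)-\pi_M|\to0$ as $z\to\infty$ if and only if
\begin{equation}\label{eq:threshold}
\mu_C\le r+\theta\cdot\beta+\tfrac12\,|\theta/R-\beta|^2 .
\end{equation}
In this case the supremum is asymptotic to $|\pi_M-\pi_C|\,\Delta(z)/R$.
\item If \eqref{eq:threshold} fails, then $v_0$ is the difference of its two sides, and
\[
\lim_{z\to\infty}\lim_{\tau\to\infty}\hat\pi(\tau,z)=P(\alpha(0))\ne\pi_M .
\]
For $v>0$, the limit $\lim_{\tau\to\infty}\hat\pi(\tau,e^{v\tau})=P(\alpha(v))$ equals $\pi_M$ if and only if $v\ge v_0$.
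\end{enumerate}
\end{Cor}

\begin{proof}
The limit \eqref{eq:unif} follows from Theorem~\ref{thm:main} and the uniform continuity of $P$ on $[0,R]$.

Under the additional assumptions, $P(b)\ne\pi_M$ for all $b\in[0,R)$. For $b>0$, this follows from \eqref{eq:P}, because an interior point of $K$ is the projection only of itself. The point $P(0)$ lies on the boundary of $K$, as it maximizes a linear function with gradient $\sigma\lambda=R\sigma\sigma^\top(\pi_M-\pi_C)\ne0$.

By \eqref{eq:kappa}, $f'(R)=\kappa+\nu_M/2$ is the right-hand side of \eqref{eq:threshold} minus $\mu_C$. So \eqref{eq:threshold} means $\eta\ge0$. In that case the projection in \eqref{eq:P} is inactive for large $z$ and all $\tau$, and the supremum in (i) equals $(R/a_\infty-1)|\pi_M-\pi_C|$. If $\eta<0$, then $\alpha(v)<R$ exactly for $v<v_0$. Now \eqref{eq:unif} and the continuity of $\alpha$ give (ii), and with it the converse in (i).
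\end{proof}

\section{Numerical illustration}\label{sec:num}

The threshold and the limiting portfolio can be evaluated without solving a differential equation. In the model of Remark~\ref{rem:BCMS}, take
\[
r=0.01,\quad \mu=0.07,\quad \sigma_S=0.2,\quad \sigma_C=0.1,\quad \rho=0,\quad R=3,\quad K=[0,1].
\]
Then $\pi_M=0.5$, $\pi_C=0$, $\nu_M=0.02$ and $\eta=2-100\mu_C$. For income growth below $1\%$, the largest deviation from the Merton ratio over all horizons has order $1/z$. It has order $(\log z)/z$ at $1\%$, order $z^{-1/2}$ at $1.5\%$ and order $1/\log z$ at $2\%$. Above $2\%$ it does not tend to zero.

For $\mu_C=0.03$ and $b\in[1.5,3]$, we have $P(b)=1.5/b$ and $f'(b)=0.045/b^2+0.015-0.01b$. So $\alpha(0)$ solves $2b^3-3b^2=9$, which gives $\alpha(0)\approx2.33$. In the iterated limit of Corollary~\ref{cor:main}(ii), the investor holds about $64\%$ of her wealth in the stock instead of $50\%$. These are asymptotic statements, and they do not quantify the effect at a given finite horizon.

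\section{Conclusion}\label{sec:concl}

For constant relative risk aversion, compact convex constraints and continuous coefficients, the equation for the risk aversion of the value function yields classical regularity and a locally Lipschitz optimal feedback. In the model of \cite{BCMS}, it also settles the position of the optimal strategy relative to an interior Merton ratio. For constant coefficients, it gives the large wealth behavior over all horizons, with errors of exact order. Our proofs use both the compactness of the constraint set and the presence of unhedgeable endowment risk, and we make no claim when either is removed.

\end{document}
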